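# Single Parameter Inference in Non-sparse Regression Models with Merely Uncorrelated Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearizing a logistic regression gives a linear model whose errors are uncorrelated with the covariates but need not be independent of them. We ask whether this suffices to test one coefficient when a nuisance vector is dense. The Modified Dantzig Selector test can then have size tending to one. We construct an online selector that satisfies the Dantzig constraint in the population without any sparsity. It gives root-$n$ inference whenever either nuisance vector has $o(\sqrt n/\log p)$ nonzero entries, which is the optimal order even in Gaussian models. It also gives confidence intervals in misspecified logistic regression with no sparsity condition on the inverse Hessian.

## 1 Introduction

Inference on one coefficient of a high-dimensional regression involves two nuisance vectors. The vector $\theta_*$ holds the coefficients of the control variables, and $\pi$ is the projection of the variable of interest on those controls. When the dimension $p$ far exceeds the sample size $n$, it is important to know what can be done if only one of them is sparse.

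Many procedures need both. Van de Geer et al. (2014) and Ning and Liu (2017) treated generalized linear models with a sparse coefficient vector and a sparse row of the inverse Hessian. Bühlmann and van de Geer (2015) allowed a linear model to be misspecified under similar conditions. Liang and Tan (2025) covered general loadings in misspecified linear and generalized linear models, again with a sparse inverse Hessian. Chernozhukov et al. (2018) and Bradic et al. (2019) let one nuisance be much less sparse than the other, but both must be consistently estimable. Lin et al. (2026) allowed dense coefficients under alignment and learning-rate conditions.

Other procedures leave one vector unrestricted. Javanmard and Montanari (2014) and Guo et al. (2021) removed the sparsity of $\pi$ in correctly specified linear and logistic models. Zhu and Bradic (2018a,b) removed the sparsity of $\theta_*$, and introduced the Modified Dantzig Selector (MDS). Bradic et al. (2022) found the minimax rate in the Gaussian case. Shah and Bühlmann (2023) required a correct model for either the response or the variable of interest. In every such result known to us, the error of the sparse regression is centred *conditionally* on the other variables.

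Shi and Zhang (2022) applied the MDS test to a linearized logistic model. They assume that the errors are uncorrelated with the other variables, and their argument then treats them as independent. The distinction matters, because linearization multiplies all covariates by a common random weight. A projection residual of the new covariates is guaranteed only to be uncorrelated.

In this paper, we ask whether uncorrelatedness alone permits root-$n$ inference with one dense nuisance vector. There are three results.

1. The MDS test can have size tending to one, even when $\pi=0$ and the error of the variable of interest is Gaussian (Theorem 4).
2. A different test is valid if $\min(\|\theta_*\|_0,\|\pi\|_0)=o(\sqrt n/\log p)$. It does not need to know which vector is sparse, and it has root-$n$ power against dense alternatives (Theorems 2 and 3).
3. The same construction handles a sparse but misspecified logistic regression with an arbitrary well-conditioned Hessian (Theorems 2 and 3).

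The main tool is a linear fit whose *population* residual has correlation $O_p(\sqrt{\log p/n})$ with every covariate, even if no consistent fit exists (Theorem 1). Its ingredients are classical: the exponentiated gradient update of Kivinen and Warmuth (1997), and the averaging analysis of Nemirovski et al. (2009). Related online methods decorrelate forecast errors from features (Gupta et al., 2022; Angelopoulos et al., 2025), build debiasing weights for adaptive designs (Deshpande et al., 2018), and find small population gradients in Euclidean norm (Foster et al., 2019). What we need beyond these is a single linear fit with a dimension-free $\ell_\infty$ guarantee, up to $\sqrt{\log p}$, together with control of its $\ell_1$ norm.

Section 2 describes the test, and Section 3 gives its size and power. Section 4 presents the counterexample. All proofs are in the supplement.

## 2 Single parameter significance test

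### 2.1 Notations

We write $\|v\|_0$ for the number of nonzero entries of $v$, $\|v\|_H^2=v^THv$, and $e_1$ for the first basis vector. For $a=1,2$, let $\|Y\|_{\psi_a}=\inf\{\sigma>0:E\exp(|Y|^a/\sigma^a)\le2\}$. Let $f(t)=e^t/(1+e^t)$ and $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

Throughout, $p\ge n$. The constants $c,C,C_1,\dots$ depend only on the constant $K\geq1$ in the assumptions. Limits are taken along arbitrary sequences of distributions satisfying the assumptions, so they hold uniformly.

### 2.2 Model and hypothesis

We observe i.i.d. copies of $(X,y)$, where $X=(z,W^T)^T\in\mathbb R^p$. The parameter $\beta=(\beta_*,\theta_*^T)^T$ is defined by
$$E[X\{y-F(X^T\beta)\}]=0. \tag{2.1}$$
In the *linear case*, $F(t)=t$. In the *logistic case*, $F=f$ and $y\in\{0,1\}$. We do not assume that $E(y\mid X)=F(X^T\beta)$. The hypothesis is
$$H_0:\beta_*=\beta_0\quad\text{versus}\quad H_1:\beta_*\ne\beta_0. \tag{2.2}$$

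Put $H(b)=E[F'(X^Tb)XX^T]$ and $\omega=H(\beta)^{-1}e_1$. In the linear case $H(b)=\Sigma=E(XX^T)$, and
$$y=z\beta_*+W^T\theta_*+\varepsilon,\qquad z=W^T\pi+u,\qquad E(X\varepsilon)=0,\qquad E(Wu)=0. \tag{2.3}$$
These equations only define the projections. Here $\omega=(1,-\pi^T)^T/E u^2$.

The linear case contains the linearized model of Shi and Zhang (2022). Given logistic data $(X^\circ,y^\circ)$ and an independent pilot $b$, set $t=b^TX^\circ$ and
$$X=f'(t)X^\circ,\qquad y=y^\circ-f(t)+tf'(t). \tag{2.4}$$
Their response also subtracts the Taylor remainder, which is unobserved. We use the observable response (2.4), and the target is its projection coefficient.

### 2.3 Online Dantzig selector

A Dantzig selector makes its residuals nearly orthogonal to the covariates in the sample on which it is fitted. It then depends on the errors of that sample, which Section 4 shows to be harmful. On a new sample, the usual bound on the imbalance is multiplied by the $\ell_1$ norm of the fit, and is useless for a dense fit. We therefore aim directly at the population constraint.

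Let $(x_t,b_t)\in\mathbb R^p\times\mathbb R^p$, $t=1,\dots,m$, be i.i.d. Put $H=E(x_1x_1^T)$, $\xi=Eb_1$ and $\gamma^\circ=H^{-1}\xi$. For a tuning constant $A\ge1$, let
$$\kappa=\sqrt{\log p/m},\qquad \lambda=A\kappa .$$
The selector keeps weights $w_t=(w_t^+,w_t^-)\in\mathbb R_+^{2p}$ and the fit $\gamma_t=w_t^+-w_t^-$. Every entry of $w_0$ equals $\lambda/(2p)$. For $t=1,\dots,m$, compute
$$g_t=b_t-x_tx_t^T\gamma_{t-1},\qquad h_t=(g_t-\lambda\mathbf 1,\,-g_t-\lambda\mathbf 1),$$
$$\tilde w_{t,k}=w_{t-1,k}\,e^{\kappa h_{t,k}},\qquad w_t=\frac{\tilde w_t}{\max\{1,\lambda\|\tilde w_t\|_1\}}. \tag{2.5}$$
The output is $\bar\gamma=m^{-1}\sum_{t=1}^m\gamma_{t-1}$, denoted by $\mathrm{ODS}(x,b)$. It takes $O(mp)$ operations.

The iterates lie in an $\ell_1$ ball of radius $1/\lambda$. On a ball this large the average regret is only $O(1)$, which gives no consistency. However, comparing with a vertex of the ball divides this regret by the radius, and bounds each coordinate of the average gradient by $O(\lambda)$. Since the gradient is linear in $\gamma$, the bound passes to $\bar\gamma$.

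### 2.4 Test statistic

Split the sample into $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of sizes $m$, $m$ and $N=n-2m$, where $m\le n/3$.

*Linear case.* Let $\hat\Sigma$ and $\hat\xi$ be the averages of $XX^T$ and $Xy$ over $\mathcal D_1$. Define the pilots $\check\beta$ and $\check\omega$ as minimizers of
$$\tfrac12\gamma^T\hat\Sigma\gamma-a^T\gamma+\lambda\|\gamma\|_1\quad\text{over }\|\gamma\|_2\le K, \tag{2.6}$$
with $a=\hat\xi$ and $a=e_1$, respectively. On $\mathcal D_2$, compute
$$\hat\beta=\check\beta+\mathrm{ODS}\big(X,\;X(y-X^T\check\beta)\big),\qquad \hat\omega=\check\omega+\mathrm{ODS}\big(X,\;e_1-XX^T\check\omega\big).$$

*Logistic case.* Let $\hat\beta$ minimize the average logistic loss on $\mathcal D_1$ plus $\lambda\|b\|_1$, over $\|b\|_2\le K$. On $\mathcal D_2$, compute
$$\hat\omega=\mathrm{ODS}\big(f'(X^T\hat\beta)^{1/2}X,\;e_1\big).$$

In both cases, let $\psi_i=(X_i^T\hat\omega)\{y_i-F(X_i^T\hat\beta)\}$ for $i\in\mathcal D_3$, and let $\hat Q$ be their sample variance. We use the usual one-step form
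$$\tilde\beta_*=\hat\beta_1+\frac1N\sum_{i\in\mathcal D_3}\psi_i,\qquad S_n=\frac{\sqrt N(\tilde\beta_*-\beta_0)}{\hat Q^{1/2}}. \tag{2.7}$$
The test rejects when $|S_n|>z_\alpha$.

## 3 Theoretical results

### 3.1 Property of the selector

**Theorem 1.** *Suppose that $H\succeq K^{-1}I$, and that $\|v^Tx_1\|_{\psi_2}\le K$ and $\|v^Tb_1\|_{\psi_1}\le K$ for all unit vectors $v$. There is $A_0=A_0(K)$ such that, if $A\ge A_0$, $3\le m\le p$ and $\lambda\le1$, then*
$$E\|\xi-H\bar\gamma\|_\infty\le C\lambda, \tag{3.1}$$
*and, for every $d\in\mathbb R^p$,*
$$E\big\{\|\bar\gamma-\gamma^\circ\|_2^2+\lambda\|\bar\gamma\|_1\big\}\le C\big\{\|d-\gamma^\circ\|_2^2+\lambda\|d\|_1+\lambda^2\big\}. \tag{3.2}$$

Inequality (3.1) is the population Dantzig constraint, and it holds with no sparsity. Taking $d=0$ in (3.2) shows that $E\|\bar\gamma\|_2^2\le C$. Taking $d=\gamma^\circ$ shows that the selector does not spoil a pilot that is already accurate in $\ell_1$ norm.

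### 3.2 Size property

**Assumption 3.1.** For every unit vector $v$:

(i) $\|v^TX\|_{\psi_2}\le K$ and $E(v^TX)^2\ge1/K$;

(ii) $\|y\|_{\psi_2}\le K$ and $\|\beta\|_2\le K$;

(iii) $E[(v^TX)^2\operatorname{Var}(y\mid X)]\ge1/K$.

This assumption contains no independence, symmetry or conditional mean restriction. Part (iii) only prevents the variance from degenerating. By Lemma 2, the linearized data (2.4) satisfy it with a larger $K$ whenever $X^\circ$ satisfies (i) and the pilot and the logistic coefficients have norm at most $K$.

**Assumption 3.2.** We have $s\sqrt n\log p/m\to0$, where
$$s=\begin{cases}1+\min(\|\theta_*\|_0,\|\pi\|_0)&\text{in the linear case},\\ 1+\|\theta_*\|_0&\text{in the logistic case}.\end{cases}$$

For $m=\lfloor n/3\rfloor$, this is $s=o(\sqrt n/\log p)$. From now on, $A$ is a fixed constant that is sufficiently large in terms of $K$.

**Theorem 2.** *Under Assumptions 3.1 and 3.2, in both cases,*
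$$\sqrt N(\tilde\beta_*-\beta_*)/\hat Q^{1/2}\to N(0,1)\ \text{in distribution},\qquad \hat Q=O_p(1).$$
*In particular, $P(|S_n|>z_\alpha)\to\alpha$ under $H_0$. In the linear case, Assumption 3.1 and $\log p=o(m)$ alone imply*
$$|\tilde\beta_*-\beta_*|=O_p\big(n^{-1/2}+s\log p/m\big). \tag{3.3}$$

**Corollary 1.** *Under Assumptions 3.1 and 3.2, the interval $\tilde\beta_*\pm z_\alpha(\hat Q/N)^{1/2}$ has asymptotic coverage $1-\alpha$ and length $O_p(n^{-1/2})$.*

In Gaussian linear models with unknown covariance and $s\le p^\delta$, $\delta<1/2$, the minimax length of a confidence interval has order $n^{-1/2}+s\log p/n$ in the range $s\lesssim n/\log p$. Cai and Guo (2017) proved this for sparse coefficients, and Bradic et al. (2022) for a sparse precision row. With $m\asymp n$, the bound (3.3) has the same order. Thus weakening independence to uncorrelatedness does not change the sparsity threshold for root-$n$ inference.

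### 3.3 Power property

Let $\psi^\circ=(X^T\omega)\{y-F(X^T\beta)\}$ and $Q=E(\psi^\circ)^2$. This is the sandwich variance of the unpenalized estimator in fixed dimension.

**Theorem 3.** *Let Assumptions 3.1 and 3.2 hold.*

(i) *If $\sqrt n|\beta_*-\beta_0|\to\infty$, then $P(|S_n|>z_\alpha)\to1$.*

(ii) *If $m=o(n)$ and $\|\beta\|_1+\|\omega\|_1=o(\sqrt{m/\log p})$, then, with $\delta_n=\sqrt n(\beta_*-\beta_0)/\sqrt Q$,*
$$P(|S_n|>z_\alpha)=\Phi(\delta_n-z_\alpha)+\Phi(-\delta_n-z_\alpha)+o(1).$$

Part (i) allows one nuisance vector to be fully dense. For comparison, Shi and Zhang (2022) assume $\|\pi\|_0=o(\sqrt n/\log^{3/2}p)$. Their power statement also needs $\|\theta_*\|_0=o(\sqrt n/\log p)$ and a separation of order $\sqrt{\log p/n}$. Under their condition on $\pi$, we may take $m\asymp n/\sqrt{\log p}$. Part (ii) then applies in the linear case whenever $\|\theta_*\|_0=o(n/\log^{3/2}p)$.

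The linear case also gives a significance test in a dense logistic model. It uses the condition of Li and Duan (1989), which concerns only one direction of the design.

**Corollary 2.** *Let $y\mid X\sim\mathrm{Bernoulli}(f(X^T\beta))$ with $\|\beta\|_2\le K$. Suppose that Assumption 3.1(i) holds, that $E(X\mid X^T\beta)$ is proportional to $X^T\beta$, and that $(1+\|\pi\|_0)\sqrt n\log p/m\to0$ for the projection $\pi$ of $z$ on $W$. Apply the linear test to $(X,y-\frac12)$ with $\beta_0=0$. Its rejection probability tends to $\alpha$ if $\beta_*=0$, and to one if $\sqrt n|\beta_*|\to\infty$.*

## 4 An example

We recall the MDS test. Let $\mathbf W$ be the matrix of controls, $\mathbf Z=(z_i)$, and $\mathbf V=(y_i-\beta_0z_i)$. The estimator $\tilde\theta$ minimizes $\|\theta\|_1$ subject to
$$\|\mathbf W^T(\mathbf V-\mathbf W\theta)\|_\infty\le\eta\rho\sqrt n\|\mathbf V\|_2,\qquad \mathbf V^T(\mathbf V-\mathbf W\theta)\ge\rho_0\rho\|\mathbf V\|_2^2/2. \tag{4.1}$$
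Here $\rho_0\in(0,1)$. The ratio $\rho\in[\rho_0,1]$ is either optimized jointly or set to the standard deviation of the error divided by that of the response. Our result covers both readings. The estimator $\tilde\pi$ is defined in the same way from $\mathbf Z$.

With $\hat e=\mathbf V-\mathbf W\tilde\theta$ and $\hat u=\mathbf Z-\mathbf W\tilde\pi$, the statistic is $T_n=\hat u^T\hat e/\|\hat e\|_2$. The test rejects when $|T_n|>z_\alpha\|\hat u\|_2/\sqrt n$.

Let $p=n^2$ and $k=\lceil n^{2/3}\rceil$. Take independent variables $u,\nu\sim N(0,1)$, $G\sim N(0,I_{p-1})$ and a uniform sign $B$. Set
$$W=(1+B/2)^{1/2}G,\qquad z=u,\qquad \varepsilon=Bu+\nu,\qquad y=\beta_0z+W^T\theta_*+\varepsilon, \tag{4.2}$$
where the first $k$ entries of $\theta_*$ equal $k^{-1/2}$ and the others vanish.

Then $H_0$ holds, $\Sigma=I$ and $\pi=0$. Each of $u$ and $\varepsilon$ is Gaussian and independent of $W$, and $E(u\varepsilon)=0$. Assumptions 3.1 and 3.2 hold with $m=\lfloor n/3\rfloor$, so the test (2.7) is valid.

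**Theorem 4.** *In model (4.2), let $\eta=a\sqrt{\log p/n}$ for any fixed $a\ge3$. Then $T_n/n^{1/6}\to-1/(2\sqrt2)$ in probability, and the MDS test rejects the true null hypothesis with probability tending to one.*

The common random scale of the controls makes the leverages correlated with $u\varepsilon$. This is the leverage bias of least squares under misspecification; see Chang et al. (2023). The example concerns the reconstructed linear model (2.3). We do not claim that it arises from a Gaussian logistic model.

## 5 Conclusion

Uncorrelated errors suffice for root-$n$ inference with one dense nuisance vector, at the same sparsity threshold as in Gaussian models. The in-sample Dantzig constraint does not achieve this, but its population version does, and that version can be learned in one pass through the data.

Two limitations remain. The tuning constants depend on $K$. Also, for a nonzero logistic coefficient with dense $\theta_*$, our theorem concerns the coefficient of the linearized model and does not remove the Taylor remainder.

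## Supplement

### A Proof of Theorem 1

Let $\phi(x)=e^x-1-x$, $M_t=\|w_t\|_1\le1/\lambda$, and
$$\Gamma=\frac1{\kappa m}\sum_{t=1}^m\sum_{k=1}^{2p}w_{t-1,k}\,\phi(\kappa h_{t,k}).$$
The first lemma is the standard mirror descent inequality.

**Lemma 1.** *On every sample path, for all $v\in\mathbb R_+^{2p}$ with $\|v\|_1\le1/\lambda$,*
$$\frac1m\sum_{t=1}^m(v-w_{t-1})^Th_t\le3\kappa\|v\|_1+\lambda^2+\Gamma. \tag{A.1}$$

*Proof.* Let $D(v,w)=\sum_k\{v_k\log(v_k/w_k)-v_k+w_k\}\ge0$. By (2.5),
$$D(v,\tilde w_t)-D(v,w_{t-1})=-\kappa(v-w_{t-1})^Th_t+\sum_kw_{t-1,k}\phi(\kappa h_{t,k}).$$
If $r=\lambda\|\tilde w_t\|_1>1$, then
$$D(v,w_t)-D(v,\tilde w_t)=\|v\|_1\log r-(r-1)/\lambda\le0.$$
Otherwise $w_t=\tilde w_t$. Since $\lambda^2\ge1/m\ge1/p$,
$$D(v,w_0)\le\|v\|_1\log(2p/\lambda^2)+\lambda\le3\|v\|_1\log p+\lambda.$$
Sum over $t$ and divide by $\kappa m=\kappa^{-1}\log p$. ∎

*Proof of Theorem 1.* The assumptions give $\|H\|_{\rm op}\le K^2$ and $\|\gamma^\circ\|_2\le K^2$. Write $E_{t-1}$ for expectation given the first $t-1$ observations. Put
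$$r_t=\|\gamma_t-\gamma^\circ\|_H,\qquad \zeta_t=g_t-E_{t-1}g_t,\qquad \mathcal E=\frac1m\sum_{t=1}^mE(r_{t-1}^2+\lambda M_{t-1}).$$
The quantity $\mathcal E$ is finite, and $E_{t-1}g_t=H(\gamma^\circ-\gamma_{t-1})$.

**Step 1: exponential moments.** Each entry of $g_t$ has conditional $\psi_1$ norm at most $K+K^2\|\gamma_{t-1}\|_2$. Hence each entry of $h_t$ and of $\zeta_t$ has conditional $\psi_1$ norm at most $C_1(1+r_{t-1})$. Because $\|\gamma_t\|_2\le1/\lambda$ and $\lambda\le1$, we have $\kappa(1+r_t)\le3K^3/A$. Take $A_0=\max(3K^3C_1,8C_1^2,1)$.

If $\|Y\|_{\psi_1}\le\sigma$ and $\kappa\sigma\le1$, the power series gives
$$E\phi(\kappa Y)\le\kappa^2\sigma^2E(e^{|Y|/\sigma}-1)\le\kappa^2\sigma^2.$$
Therefore
$$E_{t-1}\phi(\kappa h_{t,k})\vee E_{t-1}\phi(\pm\kappa\zeta_{t,j})\le2C_1^2\kappa^2(1+r_{t-1}^2). \tag{A.2}$$
Since $\kappa M_t=\lambda M_t/A\le1/A$, it follows that
$$E\Gamma\le(2C_1^2/A)\,\mathcal E\le\mathcal E/4. \tag{A.3}$$

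**Step 2: the oracle inequality.** Let $\|d\|_1\le1/\lambda$, and let $v=(d_+,d_-)$ consist of its positive and negative parts. Then
$$\begin{aligned}E_{t-1}(v-w_{t-1})^Th_t&=(d-\gamma_{t-1})^TH(\gamma^\circ-\gamma_{t-1})+\lambda M_{t-1}-\lambda\|d\|_1\\&\ge\tfrac12r_{t-1}^2-\tfrac12\|d-\gamma^\circ\|_H^2+\lambda M_{t-1}-\lambda\|d\|_1 .\end{aligned}$$
Taking expectations in (A.1) and using (A.3), we obtain
$$\mathcal E\le2\|d-\gamma^\circ\|_H^2+16\lambda\|d\|_1+4\lambda^2.$$
The choice $d=0$ gives $\mathcal E\le C$. So the last display also holds, with larger constants, when $\|d\|_1>1/\lambda$. Convexity, $\|\gamma_t\|_1\le M_t$ and the eigenvalue bounds on $H$ now give (3.2).

**Step 3: the population constraint.** Let $\bar g$ and $\bar\zeta$ be the averages of $g_t$ and $\zeta_t$. Since (A.1) holds for all $v$ at once, we may put the mass $1/\lambda$ on the coordinate that maximizes $\sum_th_{t,k}$. This gives
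$$\frac{\|\bar g\|_\infty-\lambda}{\lambda}\le\frac1m\sum_{t=1}^mw_{t-1}^Th_t+3+\lambda^2+\Gamma.$$
Moreover,
$$E_{t-1}w_{t-1}^Th_t\le\gamma_{t-1}^TH(\gamma^\circ-\gamma_{t-1})\le\|\gamma^\circ\|_H^2/4.$$
Hence $E\|\bar g\|_\infty\le C\lambda$.

By (A.2), for each $j$ and each sign,
$$E\exp\Big\{\pm\kappa m\bar\zeta_j-2C_1^2\kappa^2\sum_{t=1}^m(1+r_{t-1}^2)\Big\}\le1.$$
Summing these $2p$ inequalities and applying Jensen's inequality yields
$$E\|\bar\zeta\|_\infty\le\frac{\log(2p)}{\kappa m}+2C_1^2\kappa(1+\mathcal E)\le C\kappa.$$
Finally, $\xi-H\bar\gamma=\bar g-\bar\zeta$. This proves (3.1). ∎

### B Proof of Theorem 2

**Lemma 2.** *Under Assumption 3.1(i), there is $T=T(K)$ such that*
$$E\big[(v^TX)^2\,\mathrm I(|X^Ta|\vee|X^Tb|\le T)\big]\ge1/(2K)$$
*for all unit $v$ and all $\|a\|_2,\|b\|_2\le K$. In particular, $H(b)\succeq cI$ for $\|b\|_2\le K$.*

*Proof.* By the Cauchy–Schwarz inequality and the sub-Gaussian tails, the complementary event contributes at most $Ce^{-cT^2}$. The last claim follows from $f'(t)\ge f'(T)$ for $|t|\le T$. ∎

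**Lemma 3.** *Let Assumption 3.1 hold and $\lambda\to0$. The following hold with probability tending to one.*

(i) *In the linear case, for $(\check\gamma,\gamma)=(\check\beta,\beta)$ and $(\check\omega,\omega)$,*
$$\|\check\gamma-\gamma\|_1\le C\min(\|\gamma\|_1,\lambda\|\gamma\|_0).$$

(ii) *In the logistic case, under Assumption 3.2,*
$$\|\hat\beta-\beta\|_1\le Cs\lambda,\qquad \|\hat\beta-\beta\|_2^2\le Cs\lambda^2.$$

*Proof.* We follow the usual Lasso argument, to show that it needs only (2.1). In each problem the target is feasible. The gradient of the empirical loss at the target is an average of centred vectors with sub-exponential entries. By Bernstein's inequality, its sup norm is at most $\lambda/2$ with probability tending to one.

Let $\hat H$ be the empirical Hessian at the target. Bernstein's inequality and a net show that $\hat H-H(\beta)$ is at most a prescribed small constant, as a quadratic form, on all $2k_0$-sparse unit vectors, where $k_0=\lfloor c/\kappa^2\rfloor$. Lemma 12 of Loh and Wainwright (2012) states that a bound $\delta$ on these vectors implies the bound $27\delta(\|v\|_2^2+\|v\|_1^2/k_0)$ on every $v$. Thus, with probability tending to one,
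$$v^T\hat Hv\ge c\|v\|_2^2-C\kappa^2\|v\|_1^2\quad\text{for all }v. \tag{B.1}$$

(i) Let $\Delta=\check\gamma-\gamma$, and let $J$ be the support of $\gamma$, of size $k$. Optimality gives
$$\tfrac12\Delta^T\hat H\Delta\le\tfrac\lambda2\|\Delta\|_1+\lambda\|\gamma\|_1-\lambda\|\gamma+\Delta\|_1\le\tfrac{3\lambda}2\|\Delta_J\|_1-\tfrac\lambda2\|\Delta_{J^c}\|_1. \tag{B.2}$$
The first inequality gives $\|\Delta\|_1\le4\|\gamma\|_1$, and the second gives $\|\Delta\|_1\le4\sqrt k\|\Delta\|_2$. If $k\kappa^2$ is below a small constant, (B.1) yields $\|\Delta\|_2\le C\sqrt k\lambda$ and $\|\Delta\|_1\le Ck\lambda$. Otherwise $\|\Delta\|_1\le4K\sqrt k\le Ck\lambda$.

(ii) Shrink $\hat\beta-\beta$, if necessary, to a vector $\Delta$ of $\ell_1$ norm $C_2s\lambda$. By convexity, the penalized loss at $\beta+\Delta$ is at most its value at $\beta$. Also,
$$\max_{i\in\mathcal D_1}|X_i^T\Delta|=O_p(s\log p/\sqrt m)=o_p(1).$$
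Since $f'(t+x)\ge e^{-|x|}f'(t)$, inequality (B.2) holds with $\gamma=\beta$ and with $1/4$ in place of $1/2$ on the left. As in (i), $\|\Delta\|_2\le C\sqrt s\lambda$ and $\|\Delta\|_1\le Cs\lambda$, where $C$ does not depend on $C_2$. Choosing $C_2>C$ shows that no shrinking took place. ∎

*Proof of Theorem 2.* Given $\mathcal D_1$, each use of the selector satisfies the conditions of Theorem 1, with a constant depending only on $K$. This follows from the norm constraints on the pilots and Lemma 2. Hence
$$\|e_1-H(\hat\beta)\hat\omega\|_\infty=O_p(\lambda),\qquad \|\hat\omega\|_2+\|\hat\beta\|_2=O_p(1). \tag{B.3}$$
Let $\mathcal G=\sigma(\mathcal D_1,\mathcal D_2)$ and $R_n=E(\tilde\beta_*\mid\mathcal G)-\beta_*$.

**Step 1: the bias in the linear case.** Theorem 1 also gives $\|\Sigma(\hat\beta-\beta)\|_\infty=O_p(\lambda)$. By (3.2) with $d=\gamma^\circ$ and Lemma 3(i),
$$\|\hat\beta-\beta\|_1=O_p\{\lambda(1+\|\theta_*\|_0)\},\qquad \|\hat\omega-\omega\|_1=O_p\{\lambda(1+\|\pi\|_0)\}.$$
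Using only (2.1), we have
$$R_n=(e_1-\Sigma\hat\omega)^T(\hat\beta-\beta)=(\omega-\hat\omega)^T\Sigma(\hat\beta-\beta).$$
Apply Hölder's inequality to the first expression if $\|\theta_*\|_0\le\|\pi\|_0$, and to the second otherwise. In either case $R_n=O_p(s\lambda^2)$. By (B.3), $\operatorname{Var}(\tilde\beta_*\mid\mathcal G)=O_p(1/n)$, so (3.3) follows.

**Step 2: the bias in the logistic case.** Put $\Delta=\hat\beta-\beta$. By (2.1) and Taylor's formula at $\hat\beta$,
$$\big|R_n-\{e_1-H(\hat\beta)\hat\omega\}^T\Delta\big|\le E\big[|X^T\hat\omega|(X^T\Delta)^2\mid\mathcal G\big]\le C\|\hat\omega\|_2\|\Delta\|_2^2.$$
Lemma 3(ii) and (B.3) again give $R_n=O_p(s\lambda^2)$.

**Step 3: the limiting distribution.** By (B.3), $\|H(\hat\beta)\hat\omega\|_2\ge1/2$ with probability tending to one, and then $\|\hat\omega\|_2\ge c$. On this event, Assumption 3.1(iii) gives
$$\sigma_n^2:=\operatorname{Var}(\psi_i\mid\mathcal G)\ge\|\hat\omega\|_2^2/K\ge c.$$
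Given $\mathcal G$, the $\psi_i$ are i.i.d., and their fourth moment is $O_p(1)$. The conditional Berry–Esseen and Chebyshev inequalities show that $\sqrt N(\tilde\beta_*-\beta_*-R_n)/\sigma_n\to N(0,1)$ in distribution and $\hat Q/\sigma_n^2\to1$ in probability. Assumption 3.2 gives $\sqrt NR_n=o_p(1)$. This proves the theorem and Corollary 1. ∎

### C Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Part (i) follows from Theorem 2, because $N\ge n/3$ and $\hat Q=O_p(1)$.

For (ii), we first show that $\|\hat\beta-\beta\|_2+\|\hat\omega-\omega\|_2=o_p(1)$. In the linear case, (3.2) with $d=\gamma^\circ$ and Lemma 3(i) bound the squared errors by $O_p\{\lambda(\|\beta\|_1+\|\omega\|_1)+\lambda^2\}$.

In the logistic case, Lemma 3(ii) handles $\hat\beta$. The target of the selector is $\gamma^\circ=H(\hat\beta)^{-1}e_1$, and
$$\|\gamma^\circ-\omega\|_2\le C\|H(\hat\beta)-H(\beta)\|_{\rm op}\le C\|\hat\beta-\beta\|_2.$$
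Now apply (3.2) with $d=\omega$.

In both cases, therefore, $E\{(\psi_i-\psi_i^\circ)^2\mid\mathcal G\}=o_p(1)$. Hence $\hat Q-Q=o_p(1)$ and $c\le Q\le C$. Since $N/n\to1$, the power formula follows from Theorem 2. ∎

*Proof of Corollary 2.* If $\beta=0$, the linear projection vector is zero. Otherwise put $t=X^T\beta$. Then $E(X\mid t)=\Sigma\beta\,t/Et^2$, so
$$\Sigma^{-1}E[X(y-\tfrac12)]=c_\beta\beta,\qquad c_\beta=\frac{E[t\{f(t)-\frac12\}]}{Et^2}.$$
We have $0\le t\{f(t)-\frac12\}\le t^2/4$, and $t\{f(t)-\frac12\}\ge f'(T)t^2$ for $|t|\le T$. Lemma 2 gives $c\le c_\beta\le1/4$. It also verifies Assumption 3.1(iii), with a larger constant. Apply Theorems 2 and 3(i). ∎

### D Proof of Theorem 4

Let $J=\{1,\dots,k\}$ and $\Lambda=\mathbf W_J^T\mathbf W_J/n$. Let $P$ be the projection on the columns of $\mathbf W_J$, and put $d=\Lambda^{-1}\mathbf 1$. In this section $u$, $\nu$ and $\varepsilon$ denote vectors of length $n$. All inequalities below hold with probability tending to one.

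A sample second moment matrix of sub-Gaussian vectors in $\mathbb R^k$ is within $O_p(\sqrt{k/n})$ of its mean in operator norm (Vershynin, 2010, Remark 5.40). Applying this separately to $B=1$ and $B=-1$ gives
$$\|\Lambda-I\|_{\rm op}+\Big\|\frac1n\sum_iB_iW_{i,J}W_{i,J}^T-\frac12I\Big\|_{\rm op}=O_p(\sqrt{k/n}). \tag{D.1}$$

**Step 1: a candidate solution.** The law of $\Lambda$ is orthogonally invariant. So the component of $d-\mathbf 1$ orthogonal to $\mathbf 1$ has a uniformly distributed direction, and (D.1) gives
$$\|d-\mathbf 1\|_\infty=O_p(\sqrt{k\log k/n})=o_p(1).$$

Take $\rho=1$ or $\rho=\sqrt{2/3}$, the latter being the ratio of standard deviations. The first constraint in (4.1) has level $n\tau$, where $\tau=\eta\rho\|\mathbf V\|_2/\sqrt n$. Since $\|\mathbf V\|_2^2/n\to3$, we have $4\sqrt{\log p/n}\le\tau\le2\eta$. Define $\theta^\dagger_{J^c}=0$ and
$$\theta_J^\dagger=\theta_{*,J}+\Lambda^{-1}\mathbf W_J^T\varepsilon/n-\tau d.$$
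As $\varepsilon\sim N(0,2I)$ is independent of $\mathbf W$, the last two terms have sup norm $O_p(\sqrt{\log p/n})=o_p(k^{-1/2})$. Thus $\theta_J^\dagger>0$. The residual is
$$e^\dagger=(I-P)\varepsilon+\tau\mathbf W_Jd,\qquad\text{and}\qquad \mathbf W_J^Te^\dagger=n\tau\mathbf 1.$$

**Step 2: feasibility.** For $j\notin J$, condition on all variables except the $j$th Gaussian column. For any vector $x$ that is then fixed, $\mathbf W_j^Tx$ is centred Gaussian with variance at most $\frac32\|x\|_2^2$. Since $\|\varepsilon\|_2^2/n\to2$ and $\|\mathbf W_Jd\|_2^2\le2nk$, a union bound gives
$$\max_{j\notin J}\frac{|\mathbf W_j^T(I-P)\varepsilon|}n\le3\sqrt{\frac{\log p}n},\qquad \max_{j\notin J}\frac{|\mathbf W_j^T\mathbf W_Jd|}n=o_p(1). \tag{D.2}$$
So $\theta^\dagger$ satisfies the first constraint. Because $k=o(n)$ and $\tau\sqrt k\to0$, both $\|e^\dagger\|_2^2/n$ and $\mathbf V^Te^\dagger/n$ tend to $2$. The second constraint therefore holds too.

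**Step 3: optimality.** Put $q=\mathbf W^T\mathbf W_Jd/n$. Then $q_J=\mathbf 1$, and $\|q_{J^c}\|_\infty<1$ by (D.2). Since $d>0$, every $\theta$ satisfying the first constraint obeys
$$\|\theta\|_1\ge q^T\theta\ge d^T(\mathbf W_J^T\mathbf V/n-\tau\mathbf 1)=\|\theta^\dagger\|_1.$$
Equality forces $\theta_{J^c}=0$ and makes all the constraints indexed by $J$ tight. Hence $\theta^\dagger$ is the unique minimizer. If $\rho$ is optimized, every feasible $\theta$ satisfies the first constraint with $\rho=1$, so the same conclusion holds.

The conditional Gaussian bound also gives $\|\mathbf W^T\mathbf Z\|_\infty\le2\sqrt{\log p}\,\|\mathbf Z\|_2$. So zero is feasible for the second program, $\tilde\pi=0$, and $\hat u=u$.

**Step 4: the statistic.** With $D_B=\operatorname{diag}(B_i)$,
$$u^T\hat e=u^T(I-P)D_Bu+u^T(I-P)\nu+\tau u^T\mathbf W_Jd.$$
The vectors $u$ and $\nu$ are independent of each other and of $(D_B,\mathbf W)$. The second term is therefore $O_p(\sqrt n)$, and the third is $O_p(\sqrt{k\log p})$.

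Given $(D_B,\mathbf W)$, the first term has variance at most $2n$. By (D.1), its conditional mean is
$$\sum_iB_i-\operatorname{tr}\Big(\Lambda^{-1}\frac1n\sum_iB_iW_{i,J}W_{i,J}^T\Big)=-\frac k2\{1+o_p(1)\}.$$
Since $\|\hat e\|_2^2/n\to2$, we conclude that $T_n=-k\{1+o_p(1)\}/(2\sqrt{2n})$. The critical value tends to $z_\alpha$, which completes the proof. ∎
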